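# The Minimax Error of Planted Spanning Tree Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A spanning tree is hidden in a complete graph on $n$ vertices. Its edges have exponential weights of mean $\mu\le 1/2$, and all other edges have exponential weights of mean $n$. We determine, up to absolute constants, how much knowledge of the tree's shape can improve on the minimum spanning tree (MST) estimator in the worst case. Suppose the tree has maximum degree at most $\Delta$, where $\Delta\ge3$, and its shape belongs to a known family of at most $e^{\theta n}$ unlabelled trees. As $n\to\infty$, the minimax fraction of missed edges for the hardest such family is of order
$$\mu\,\log\min\{1/\mu,\ 2+\log\Delta+\theta/\mu\}.$$
The worst-case error of the MST is of order $\mu\log(1/\mu)$. The MST is therefore rate-optimal when the shape is unknown, while a known shape of degree at most $e^{1/\mu}$ lowers the rate to $\mu\log\log\Delta$. We also construct a single sequence of trees of maximum degree three that cannot be recovered almost exactly at any $\mu>0$, even when the shape is given.

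## 1 Introduction

Many planted structures in random graphs can be recovered almost exactly once the noise falls below a positive threshold. This holds for perfect matchings [11, 5], and for $k$-factors and Hamiltonian cycles [6]. These structures are constrained enough that a single spurious edge cannot be exchanged for a planted one.

Spanning trees allow such exchanges. Moharrami, Moore and Xu [12] introduced the planted spanning tree problem and computed the limiting overlap of the MST for two planted trees: a uniform spanning tree and a uniform Hamiltonian path. In both cases the MST has positive error at every noise level. They asked what overlap is information-theoretically possible.

The shape of their first tree is unknown to the statistician, the shape of the second is known, and the MST ignores the difference. In this paper we ask how much can be gained from knowing the shape, fully or in part. We work in their exponential model.

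**Definition 1 (Planted spanning tree with a family of shapes).**

**Given:** $n$, $\mu>0$, and a family $\mathcal F$ of *shapes*, that is, unlabelled trees on $n$ vertices.

**Observation:** Independent weights $W=(W_e)$ on the complete graph on $[n]$. For a hidden spanning tree $T$ with shape in $\mathcal F$, the weight $W_e$ is exponential with mean $\mu$ if $e\in T$, and with mean $n$ otherwise.

**Goal:** Output a spanning tree $\widehat T$, possibly randomized, with small error $\mathrm{err}(\widehat T,T)=|T\setminus\widehat T|/(n-1)$.

The error is one minus the overlap of [12]. We find its minimax order for the hardest family of a given size and maximum degree. The dependence on the degree is doubly logarithmic. The main tool is a bound on how much uncertainty a tree can retain after random edges are added to it. We also show that a known shape and bounded degrees do not suffice for a phase transition.

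Three recent works are closely related. Chen, Dhara and Lonkar [2] compute the overlap of a randomized MST for a uniform spanning tree planted in a sparse Erdős–Rényi graph. Hou and Liu [8] give recovery thresholds for general sparse families, which in the present model locate $\mu$ up to a factor $n^{o(1)}$. For Bernoulli noise, Lee, Pernice, Rajaraman and Zadik [9] describe minimax recovery of general planted structures by a variational formula, up to a constant factor in the noise level. None of these gives explicit error rates over tree shapes. Finally, Massoulié, Stephan and Towsley [10] study planted trees of known shape that are far from spanning.

## 2 Minimax Error and the Absence of a Phase Transition

Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. Define
$$R_n(\mu,\Delta,\theta)=\max_{\mathcal F}\ \inf_{\widehat T}\ \max_{T:\ \mathrm{shape}(T)\in\mathcal F}\mathbb E[\mathrm{err}(\widehat T,T)].$$
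Here $\mathcal F$ ranges over families of at most $e^{\theta n}$ shapes of maximum degree at most $\Delta$. The case $\theta=0$ is that of a known shape. The case $\Delta=\infty$, $\theta=\log4$ allows the family of all trees.

**Theorem 1.** *Fix $0<\mu\le1/2$, $\Delta\in\{3,4,\dots,\infty\}$ and $\theta\ge0$, and put*
$$\Lambda=\min\{1/\mu,\ 2+\log\Delta+\theta/\mu\}.$$
*Then*
$$c\,\mu\log\Lambda\ \le\ \liminf_{n\to\infty}R_n(\mu,\Delta,\theta)\ \le\ \limsup_{n\to\infty}R_n(\mu,\Delta,\theta)\ \le\ C\,\mu\log\Lambda .$$

For comparison, the MST satisfies, for every planted tree and every $\mu\le1/2$,
$$\mathbb E[\mathrm{err}(\mathrm{MST},T)]\le2\mu\log(1/\mu).\tag{1}$$
To see this, call an edge light if its weight is at most $s$. The light edges of the MST form a maximal forest among the light edges. So the MST omits no more light planted edges than it includes light unplanted ones. Its expected error is therefore at most $e^{-s/\mu}+s/2$, and we take $s=\mu\log(1/\mu)$.

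Theorem 1 with $\Delta=3$ and $\theta=1$ shows that (1) is tight up to a constant for some trees of maximum degree three. Hence the worst-case error of the MST can be improved by a factor of order $\log(1/\mu)/\log\Lambda$, and by no more. This factor is bounded as soon as $\log\Delta$ or $\theta/\mu$ is at least a fixed positive power of $1/\mu$.

The hard trees in Theorem 1 depend on $\mu$. The next example works for all $\mu$ at once.

**Theorem 2.** *There is a sequence of shapes $\sigma_n$ of maximum degree at most three with the following property. Let $T$ be a uniformly random labelled copy of $\sigma_n$. For every $\mu>0$ and every sequence of estimators, which may depend on $\sigma_n$ and $\mu$,*
$$\liminf_{n\to\infty}\mathbb E[\mathrm{err}(\widehat T,T)]>0.$$
*For $\mu\le1/2$, this lower limit is at least $c\mu/\log^4(1/\mu)$.*

For a known shape, part of the upper bound extends to arbitrary weight distributions, with a worse dependence on $\Delta$. The proof is in Appendix B.

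**Theorem 3.** *Let the planted and unplanted weights have arbitrary laws $P_n$ and $Q_n$, and put $\rho_n=\int\sqrt{dP_n\,dQ_n}$. For a known shape of maximum degree at most $\Delta$, the maximum likelihood estimator has expected error at most $C\Delta^2n\rho_n^2+C(\log n)/n$.*

Except for (1), our upper bounds are information-theoretic. We do not claim that the estimators are efficient.

## 3 Proof of the Upper Bound

We analyze a sample from the posterior distribution under an arbitrary prior. The proof has three steps.

1. **Locating one added edge.** An edge attached at a uniform vertex of a random rooted tree of entropy $h$ can be located with $O(\log(h+2))$ nats of advice.
2. **Locating all added edges.** In a tree with $k$ added edges, the relevant subtrees have total entropy at most $2k\log\Delta+\theta n+\log n$. We apply the first step to each of them.
3. **From entropy to error.** Many errors would force the posterior sample to discard unusually heavy planted edges. The second step shows that it has too few choices to do so.

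We write $H$ for entropy and $\mathrm{KL}$ for relative entropy.

### Step 1: Locating One Added Edge

A *word* is a nonempty finite sequence $u=(b_1,\dots,b_\ell)$ of unlabelled rooted trees. Take a fixed representative of each letter and join their roots, in order, by a path. This gives a tree $\tau(u)$, rooted at the root of $b_1$. Its *tip* is the root of $b_\ell$, and $|u|$ is its number of vertices.

Words correspond bijectively to isomorphism classes of rooted trees with one marked vertex, the tip. If $u$ is a prefix of $v$, we regard $\tau(u)$ as a subtree of $\tau(v)$. For a law $\pi$ on unlabelled rooted trees, let $\nu_\pi$ be the law of the word of $(F,y)$, where $F\sim\pi$ and $y$ is a uniform vertex of $F$.

**Lemma 1.** *Let $U,V$ be finitely supported random words such that $U$ is a prefix of $V$ and $|V|\le2|U|$. Let $\pi$ be the law of the unlabelled rooted tree $\tau(U)$. Then*
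$$H(U\mid V)\le6\,\mathrm{KL}(\mathrm{law}(U)\,\|\,\nu_\pi)+3\log(H(\pi)+2)+7.$$

The idea is that if many prefixes of $V$ were plausible, we could alter the tree at $t$ random places while preserving its law. This would produce entropy proportional to $t$, which is impossible when $t$ is much larger than $H(\pi)$. The proof is in Appendix A.

### Step 2: Locating All Added Edges

Put $N=\binom n2-(n-1)$.

**Proposition 1.** *Let $T$ be a random tree on $[n]$, of maximum degree at most $\Delta$, whose shape takes at most $e^{\theta n}$ values. Let $A$ be a random set of non-edges of $T$. Put $k=|A|$, assume $\bar k=\mathbb Ek>0$, and let*
$$K=T\cup A,\qquad D=\mathbb E\log\binom Nk-H(A\mid T,k)\ge0.$$
*Then*
$$H(T\mid K)\le6D+3\bar k\log\Big(2+2\log\Delta+\frac{\theta n+\log n}{\bar k}\Big)+12\bar k .$$

*Proof.* Root $T$ at vertex 1. The *core* of $K$ is obtained by repeatedly deleting vertices of degree one other than vertex 1. Its *branch vertices* are vertex 1 and the vertices of core degree at least three. They divide the core into *chains*, which are paths or cycles with no branch vertex in their interior. For $k\ge1$, the sum of $\deg-2$ over the core is $2k-2$. So there are at most $2k$ branch vertices and at most $3k$ chains. For $k=0$ there are no chains.

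Every edge of $A$ lies on a chain. No chain contains two of them, since $T$ is connected. Call a chain *split* if it contains an edge of $A$ that is neither its first nor its last edge.

For a split chain, consider its interior vertices together with the trees hanging from them in $K$. Call these vertex sets $B_1,\dots,B_m$, ordered by smallest label; here $m\le k$. In $T$, the set $B_i$ is the union of two disjoint subtrees $F_i,F_i'$, each consisting of a vertex and all its descendants. Name them so that $|F_i|\ge|F_i'|$, breaking ties by the labels of their roots. Exactly one edge of $A$ meets $B_i$, and it joins a vertex $y_i\in F_i$ to $F_i'$.

Let $Y$ record:

- the labelled tree $T^\circ=T-\bigcup_iB_i$;
- the edges of $A$ that do not lie on split chains;
- each $B_i$ and the two end edges of its chain, with the edge leading to $F_i$ listed first.

Given $K$, each chain has at most five possible states. It contains no edge of $A$, or its first edge is in $A$, or its last edge is in $A$, or it is split with $F_i$ at one of its two ends. These states determine $Y$, so
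$$H(Y\mid K)\le3\bar k\log5\le5\bar k.\tag{2}$$

*The subtrees have small total entropy.* Let $\tau_i$ be the rooted isomorphism type of $F_i$. We claim that, given $Y$ and the rooted type of $T$, the vector $(\tau_1,\dots,\tau_m)$ has at most $\Delta^{2k}$ possible values.

Call a vertex *variable* if its subtree contains some $F_i$ or $F_i'$, and proceed downwards from the root. Suppose we know the type of the subtree at a variable vertex $v\in T^\circ$. The types at its non-variable children are known from $Y$. The remaining types can be assigned to its $d_v$ variable children in at most $d_v!\le\Delta^{d_v-1}$ ways. Since $\sum_v(d_v-1)\le2m$, the claim follows. A shape has at most $n$ rootings, so
$$H(\tau_1,\dots,\tau_m\mid Y)\le2\bar k\log\Delta+\theta n+\log n.\tag{3}$$

*The endpoints are nearly uniform.* The quantity $D$ is the expected relative entropy of $A$, given $(T,k)$, from a uniform set of $k$ non-edges. Moving $y_i$ inside $F_i$ changes neither $k$ nor $Y$. Under the uniform law, the $y_i$ are therefore independent and uniform on the $F_i$, given $(T,Y)$. The chain rule, data processing and superadditivity relative to a product measure give
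$$\mathbb E\sum_{i\le m}\mathrm{KL}\big(\mathrm{law}(y_i\mid T,Y)\,\big\|\,\mathrm{Unif}(F_i)\big)\le D.\tag{4}$$

*Applying Lemma 1.* Let $U_i$ be the word of $(F_i,y_i)$. Let $V_i$ be the word formed by the trees hanging from the interior of the $i$th split chain, read from the root of $F_i$. Then $V_i$ is determined by $(K,Y)$, the word $U_i$ is a prefix of $V_i$, and $|V_i|\le2|U_i|$.

The tree $T$ is determined by $K$, $Y$ and the $\tau_i$. So for each value $\eta$ of $Y$,
$$H(T\mid K,Y=\eta)\le\sum_{i\le m}H(U_i\mid V_i,\tau_1,\dots,\tau_{i-1},Y=\eta).$$
Apply Lemma 1 conditionally on each value of $(Y,\tau_1,\dots,\tau_{i-1})$. Write $D_i$ and $h_i$ for the relative entropy and entropy that appear in it. We obtain
$$H(T\mid K,Y)\le\mathbb E\sum_{i\le m}\big(6D_i+3\log(h_i+2)+7\big).$$
By convexity of relative entropy, data processing and (4), we have $\mathbb E\sum_iD_i\le D$. The quantity $\mathbb E\sum_ih_i$ is the left side of (3). Put $h_i=0$ for $m<i\le k$. Jensen's inequality gives
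$$\mathbb E\sum_{i\le k}\log(h_i+2)\le\bar k\log\Big(2+\frac1{\bar k}\,\mathbb E\sum_ih_i\Big).$$
Adding (2) completes the proof. ∎

### Step 3: From Entropy to Error

Put $\Lambda_0=2+\log\Delta+\theta/\mu$. By (1), it suffices to prove the bound $C\mu\log\Lambda_0$ for finite $\Delta$. There are finitely many labelled trees, so by the minimax theorem it suffices to bound the Bayes risk under every prior supported on shapes in $\mathcal F$.

Draw $T$ from the prior and $T'$ from the posterior given $W$. Then $(T,T',W)$ and $(T',T,W)$ have the same law. Put
$$A=T'\setminus T,\qquad S=T\setminus T',\qquad K=T\cup T',\qquad \bar k=\mathbb E|A|=\mathbb E|S|=\varepsilon n.$$
We may assume $\varepsilon\ge\mu$. Take $n$ so large that $\log n\le\mu n\le\bar k$. Write $W(\cdot)$ for total weight. By symmetry, there is $w>0$ with
$$\mathbb EW(A)=\mathbb EW(S)=\bar kw.$$
Put $x=w/\varepsilon$.

We use an elementary inequality. If $J$ is a finitely valued random index and $X_j>0$ satisfy $\mathbb E[X_j\mid T]\le1$, then
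$$\mathbb E\log X_J\le H(J\mid T).$$
Indeed, with $p(j\mid T)=\mathbb P(J=j\mid T)$, we have $\mathbb E[X_J\,p(J\mid T)]\le\mathbb E\sum_jX_j\,p(j\mid T)\le1$, and Jensen's inequality applies.

For a set $a$ of non-edges of $T$ and a set $s$ of edges of $T$, take
$$X_a=(n/w)^{|a|}e^{-W(a)/w},\qquad X_{a,s}=X_a\,2^{-|s|}e^{W(s)/(2\mu)}.$$
Both have conditional mean at most one. Therefore
$$H(A\mid T)\ge\bar k\log\frac n{ew},\qquad H(A,S\mid T)\ge\bar k\Big(\log\frac n{2ew}+\frac w{2\mu}\Big).\tag{5}$$

Concavity gives $\mathbb E\log\binom N{|A|}\le\bar k\log\frac{en}{2\varepsilon}$. Also $H(|A|)\le\log n\le\bar k$. With the first inequality of (5), these yield
$$H(A\mid T)\le\bar k\Big(\log\frac{en}{2\varepsilon}+1\Big),\qquad0\le D\le\bar k(\log x+3).\tag{6}$$
In particular $x\ge e^{-3}$. By symmetry and Proposition 1,
$$H(S\mid A,T)\le H(T'\mid K)=H(T\mid K)\le\bar k\big(6\log x+3\log(2\Lambda_0)+30\big).$$
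Add this to the first inequality of (6) and compare with the second inequality of (5). We get
$$\frac{x\varepsilon}{2\mu}\le7\log x+3\log\Lambda_0+36.$$
Dividing by $x\ge e^{-3}$ gives $\varepsilon\le C\mu\log\Lambda_0$. This proves the upper bound in Theorem 1. ∎

## 4 Proof of the Lower Bounds

The constructions use complete binary trees. All leaves of such a tree are equivalent, so an edge can enter it at many vertices without changing the shape. Again there are three steps.

1. **Dumbbells.** A matching between binary trees gives the bound $c\mu$ and Theorem 2.
2. **Random trees of blocks.** A random tree built from binary trees gives the logarithmic factor.
3. **Revealing the shape.** Vertices of high degree make the shape of this random tree almost uninformative.

### Step 1: Dumbbells

A *dumbbell of order $L$* consists of two complete binary trees with $L$ leaves each, joined by a *bridge* between two leaves. It is *pendant* in a tree if its only connection to the rest is an edge at the root of its first half. Recovering the bridges is a version of the planted matching problem [11].

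**Lemma 2.** *Suppose a shape on $n\ge\mu$ vertices has $m$ disjoint pendant dumbbells of order $L$, and $\kappa=mL^2\mu/n\ge e^7$. If $T$ is a uniformly random labelled copy, every estimator satisfies $\mathbb E|T\setminus\widehat T|\ge m/4$.*

*Proof.* Reveal all edges except the $m$ bridges, reveal which subtrees are first and second halves, and condition on this information. The bridges are uniform over $m!\,L^{2m}$ possibilities.

The relative entropy of a planted weight from an unplanted one is at most $\log(n/\mu)$. Comparing with the law in which no bridge is planted gives $I(T;W)\le m\log(n/\mu)$. Hence
$$H(T\mid W)\ge m(\log\kappa-1).$$

The bridge $e_i$ at the $i$th second half has $mL^2$ candidates. Guess a candidate that belongs to $\widehat T$, or any candidate if there is none. Let $\delta_i$ be the probability of a wrong guess.

The rank of $e_i$ among its candidates, in increasing order of weight, has mean at most $1+\kappa$. A positive integer variable of mean $b$ has entropy at most $\log(eb)$. We can describe $e_i$ by saying whether the guess is correct and, if it is not, giving the rank. Thus
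$$H(e_i\mid W)\le\log2+\delta_i\log\frac{e(1+\kappa)}{\delta_i}\le2+\delta_i\log(1+\kappa).$$
Summing gives $\sum_i\delta_i\ge m(\log\kappa-3)/\log(1+\kappa)\ge m/2$. Each wrong guess accounts for a different edge of $T\triangle\widehat T$, and $|T\triangle\widehat T|=2|T\setminus\widehat T|$. ∎

Let $\mu\le1/2$, and let $L$ be the least power of two with $L\mu\ge8e^7$. Hang $\lfloor n/(4L)\rfloor$ dumbbells from distinct vertices of a path formed by the remaining vertices. Lemma 2 gives
$$\liminf_nR_n(\mu,3,0)\ge1/(16L)\ge c\mu.\tag{7}$$

*Proof of Theorem 2.* For every $j\ge1$, take $\lfloor n/(8j^22^j)\rfloor$ dumbbells of order $2^j$. Hang them from distinct vertices of a path formed by the remaining vertices. This is possible because $\sum_j1/(2j^2)<1$. Let $\sigma_n$ be the resulting shape.

Given $\mu>0$, choose the least $j$ with $2^j\mu\ge16e^7j^2$. By Lemma 2, the lower limit of the error is at least $1/(32j^22^j)$. If $\mu\le1/2$, then $j\le C\log(1/\mu)$ and $2^j\le Cj^2/\mu$. ∎

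### Step 2: Random Trees of Blocks

Fix integers $M\ge4$ and $d\ge1$. Put $w=\mu\log M$ and assume $Mw\le1$. Let $L$ be the power of two with $1\le MLw<2$, and put $r=\lfloor n/(25ML)\rfloor$.

A *block* is a central vertex joined to the roots of three cyclically ordered *arms*. Each arm is a complete binary tree with $L$ leaves. Fix $4Mr$ disjoint blocks in $[n]$ and arrange the remaining vertices in a path. The first $\lceil r/d\rceil$ vertices of this path are *hubs*. Assign the indices $1,\dots,r$ to hubs, with at most $d$ indices per hub.

We build $r$ *pieces* as follows.

1. Independently for each $i$, choose $N_i$ uniformly from $\{M,\dots,4M\}$. Then choose a uniform plane binary tree with $N_i$ nodes, in which each node has an optional left child and an optional right child.
2. Assign distinct blocks to all the nodes uniformly at random.
3. In each assigned block, choose a uniform arm to face the parent, or the hub in the case of a root. The next two arms face the left and right children.
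4. Realize each edge of each plane tree by a *link* between uniform leaves of the facing arms. Join each root block to its hub from a uniform leaf of the facing arm.

String the unused blocks onto the end of the path in a fixed order, using fixed leaves in distinct arms. The result is a spanning tree $T$ of maximum degree at most $d+2$.

A *configuration* is the ordered list of pieces with their hub edges. Its probability is
$$\prod_i\mathrm{Cat}_{N_i}^{-1}\times\Big(\text{a function of }\sum_iN_i\Big),\tag{8}$$
where $\mathrm{Cat}_\ell\asymp4^\ell\ell^{-3/2}$ is the Catalan number.

The shape $\sigma$ of $T$ is determined by the multiset of plane trees at each hub. There are at most $4^{4M}\le e^{6M}$ possible plane trees, and $r\le nw/25$. Hence
$$\#\{\text{possible shapes}\}\le e^{Mwn},\qquad H(\sigma)\le\lceil r/d\rceil\,e^{6M}\log(d+1).\tag{9}$$

Let $X_e=\mathbf 1\{e\in T\}$. For an observation $Z$, put $\mathrm{mmse}(Z)=\sum_e\mathbb E\,\mathrm{Var}(X_e\mid Z)$. Every estimator based on $Z$ satisfies
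$$2\,\mathbb E|T\setminus\widehat T|=\mathbb E|T\triangle\widehat T|\ge\mathrm{mmse}(Z).\tag{10}$$
Let $\Pi_u$ be the side information that reveals each $X_e$ independently with probability $u$.

**Lemma 3.** *There is an absolute constant $c_1>0$ such that $\mathrm{mmse}(W,\Pi_{1/2})\ge c_1nw$ for all sufficiently large $n$.*

*Proof.* Consider distinct pieces $i,j$ with $N_i,N_j\in[2M,3M]$. Let $x$ and $y$ be leaves of unused arms in pieces $i$ and $j$ respectively, and put $a=\{x,y\}$. Call a link $s$ *eligible* if it lies on the path from $y$ to the hub of piece $j$ and has at most $M$ blocks below it.

Replacing $s$ by $a$ moves those blocks to piece $i$. Both sizes stay in $[M,4M]$, so the result is another configuration. By (8), its probability is at least $c$ times that of the original.

Call $a$ *good* if it has this form and, for some eligible $s$:

- neither $X_a$ nor $X_s$ is revealed;
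- $W_a\le w/2\le W_s\le w$;
- every pair outside $T\cup\{a\}$ with an endpoint in piece $j$ has weight greater than $w$.

*Good pairs are uncertain.* Fix $a$ and the observation $(W,\Pi_{1/2})$. To each configuration for which $a$ is good, apply one such replacement. The new tree $T'$ agrees with the revealed values. Its likelihood is at least that of $T$, since $W_a\le W_s$.

This map is injective. Indeed, $s$ is the only pair outside $T'$ that has weight at most $w$ and an endpoint in the part of $T'$ below $a$.

Let $g$ be the posterior probability that $a$ is good. The posterior probabilities of $X_a=0$ and $X_a=1$ are then at least $g$ and $cg$ respectively. Consequently
$$\mathrm{mmse}(W,\Pi_{1/2})\ge c\sum_a\mathbb P(a\text{ is good}).$$

*There are many eligible links.* A plane binary tree with $b$ nodes has $b+1$ vacant child positions. So there are $\binom{2b}b$ such trees with one vacancy marked. Take a uniform marked tree with $b\in[2M,3M]$.

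For $1\le\ell\le M$, let $E_\ell$ be the event that the vacancy lies below a node whose subtree has exactly $\ell$ nodes. Put $p_\ell=4^{-\ell}\binom{2\ell}\ell\asymp(\ell+1)^{-1/2}$. Cutting above these nodes decomposes the marked tree bijectively into smaller marked trees. Thus, for $\ell\le\ell'\le M$,
$$\mathbb P(E_\ell)=\frac{p_\ell\,p_{b-\ell}}{p_b}\ge p_\ell,\qquad\mathbb P(E_\ell\cap E_{\ell'})=\frac{p_\ell\,p_{\ell'-\ell}\,p_{b-\ell'}}{p_b}\le Cp_\ell\,p_{\ell'-\ell}.$$
The number of eligible links has mean at least $c\sqrt M$ and second moment at most $CM$. By the Paley–Zygmund inequality, it is at least $c\sqrt M$ with probability at least $c$. The expected number of pairs $a$ with that many eligible links is therefore at least $c\,r(r-1)(ML)^2\ge cn^2$.

*Such pairs are often good.* Condition on the configuration and fix one such pair. It is unrevealed and has weight at most $w/2$ with probability at least $cw/n$. Each eligible link is unrevealed and has weight in $[w/2,w]$ with probability
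$$\tfrac12(M^{-1/2}-M^{-1})\ge\tfrac14M^{-1/2},$$
so some link qualifies with probability at least $c$. Piece $j$ has at most $18ML$ vertices, so the last condition holds with probability at least $e^{-18MLw}\ge e^{-36}$. These three events are independent. Hence $\sum_a\mathbb P(a\text{ is good})\ge cnw$. ∎

### Step 3: Revealing the Shape

The next lemma is the standard pinning argument [13, 3].

**Lemma 4.** $\mathrm{mmse}(W,\sigma)\ge\mathrm{mmse}(W,\Pi_{1/2})-H(\sigma)$.

*Proof.* Differentiating in the revealing probability of each pair gives
$$-\frac d{du}H(\sigma\mid W,\Pi_u)=\frac1{1-u}\sum_eI(\sigma;X_e\mid W,\Pi_u).$$
So the sum is at most $2H(\sigma)$ for some $u\le1/2$. By Pinsker's inequality, also revealing $\sigma$ decreases the expected conditional variance of $X_e$ by at most $\frac12I(\sigma;X_e\mid W,\Pi_u)$. Therefore
$$\mathrm{mmse}(W,\sigma)\ge\mathrm{mmse}(W,\Pi_u,\sigma)\ge\mathrm{mmse}(W,\Pi_u)-H(\sigma).$$
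Finally, $\mathrm{mmse}(W,\Pi_u)$ is nonincreasing in $u$. ∎

*Proof of the lower bound in Theorem 1.* By (7), we may assume that $\Lambda$ exceeds a large absolute constant. Take $M=\lfloor\sqrt\Lambda\rfloor$. Then $w\ge c\mu\log\Lambda$ and $Mw\le\mu\Lambda/3\le1$. At least one of $\theta/\mu$ and $\log\Delta$ is at least $\Lambda/3$.

Suppose $\theta/\mu\ge\Lambda/3$, and take $d=1$. The trees have maximum degree three, and by (9) they have at most $e^{\theta n}$ shapes. Lemma 3 and (10) give $\liminf_nR_n(\mu,3,\theta)\ge c_1w/2$.

Suppose instead that $\log\Delta\ge\Lambda/3$, and take $d=\lceil e^{7M}\rceil$. Then $d+2\le\Delta$. Since $M$ is large and $r\le nw/25$, the bound (9) gives $H(\sigma)\le c_1nw/2$ for large $n$. By Lemmas 3 and 4 and (10), every estimator that is told $\sigma$ has expected error at least $c_1w/4$. Some individual shape therefore has minimax error at least this large. Thus $\liminf_nR_n(\mu,\Delta,0)\ge c_1w/4$.

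Since $R_n$ is nondecreasing in $\Delta$ and $\theta$, the lower bound follows in both cases. ∎

## 5 Conclusions and Open Problems

In the exponential model with small $\mu$, we have determined the worst-case value of information about the planted shape up to absolute constants. A known shape of bounded degree removes the factor $\log(1/\mu)$ from the error of the MST. In the worst case it gains no more, and it need not produce a phase of almost exact recovery.

Three questions remain open:

- Can error $O(\mu)$ be achieved in polynomial time for every known shape of bounded degree?
- What is the leading constant of the minimax error when the shape is unrestricted?
- Which sequences of shapes admit almost exact recovery at some $\mu>0$?

## References

[1] V. Bitonti, L. Michel and A. Scott. Anticoncentration of random spanning trees in graphs with large minimum degree. arXiv:2603.17630, 2026.

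[2] Z. Chen, S. Dhara and A. Lonkar. Improved recovery of planted spanning trees and perfect matchings via noisy maximum likelihood. arXiv:2612.03335, 2026.

[3] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová. Information-theoretic thresholds from the cavity method. *Advances in Mathematics*, 2018.

[4] T. Cover and J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[5] J. Ding, Y. Wu, J. Xu and D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. *Probability Theory and Related Fields*, 2023.

[6] J. Gaudio, C. Sandon, J. Xu and D. Yang. Phase transitions in planted $k$-factor recovery. arXiv:2503.08984, 2025.

[7] D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

[8] Z. Hou and J. Liu. Recovery thresholds for hidden weighted sparse graphs. COLT 2026. arXiv:2606.14335.

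[9] D. Lee, F. Pernice, A. Rajaraman and I. Zadik. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723, 2025.

[10] L. Massoulié, L. Stephan and D. Towsley. Planting trees in graphs, and finding them back. COLT 2019.

[11] M. Moharrami, C. Moore and J. Xu. The planted matching problem: phase transitions and exact results. *Annals of Applied Probability*, 2021.

[12] M. Moharrami, C. Moore and J. Xu. The planted spanning tree problem. COLT 2025. arXiv:2502.08790.

[13] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

## Appendix A: Proof of Lemma 1

The argument is in the spirit of the leave-one-out bounds of learning theory [7]. Law-preserving reconfigurations are also used in [1], to produce many non-isomorphic spanning trees.

Put $h=H(\pi)$. First assume $U\sim\nu_\pi$, and write $q(u\mid v)=\mathbb P(U=u\mid V=v)$. We prove that for every integer $t\ge2$,
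$$\mathbb P\big(q(U\mid V)\le t^{-3}\big)\le(h+2)/t.\tag{11}$$

**Marked trees.** Draw $F\sim\pi$ and independent uniform marks $y_1,\dots,y_t\in F$. Call a vertex *active* if its subtree contains a mark. The *pattern* records, for each pair of active siblings, which has the larger subtree, or that they are tied.

The *private branch* of mark $j$ is the largest subtree, consisting of a vertex and all its descendants, that contains mark $j$ and no other mark. It need not exist. Distinct private branches are disjoint, and none contains a pair of active siblings.

**The move at mark $j$.** Let $U$ be the word of $(F,y_j)$. Identify $F$ with $\tau(U)$ by a uniformly random rooted isomorphism taking $y_j$ to the tip. Let $z$ be the tuple of the other $t-1$ marks. Draw $V$ from its conditional law given $U$. Given $(U,V)$, the tuple $z$ is uniform over its $|U|^{t-1}$ possible values.

Call a prefix $u$ of $V=(b_1,b_2,\dots)$ *admissible* if $|u|\ge|V|/2$ and $\tau(u)$ contains $z$. Each admissible prefix defines a marked tree, with mark $j$ at its tip. Let $b_p$ be the last letter that contains a point of $z$. We divide the admissible prefixes into classes:

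- the prefix $(b_1,\dots,b_p)$, if admissible, forms a class by itself;
- two longer prefixes belong to the same class if they give the same pattern.

The longer prefixes differ only in the private branch of $j$, which starts at the root of $b_{p+1}$. The only comparisons that can vary are between this root or one of its ancestors and an active sibling. There are at most $t-1$ of these, since the siblings have disjoint subtrees that each contain another mark. Each comparison changes at most twice as the prefix grows. Hence there are at most $2t$ classes.

Let $I$ be the class of $U$. The move replaces $U$ by a fresh sample from its conditional law given $(V,z,I)$. It has three properties.

- It preserves the law of the marked tree up to isomorphism.
- It preserves the pattern.
- It either does nothing or replaces the private branch of $j$ by one of a different size.

**Decoding the moves.** Perform the moves at marks $1,\dots,t$ in order. Let $s_j$ be the size of the tree after move $j$. We claim that the initial marked tree and the rooted type of the final *unmarked* tree determine $s_1,\dots,s_t$.

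The subtree of an inactive vertex outside the private branches never changes. Neither does the subtree of an active vertex that is tied with an active sibling, since a change would break the tie.

Suppose we know the final type of the subtree at an active vertex outside the private branches. Delete from its multiset of child types those of the inactive and tied children, which are known. The remaining children have distinct sizes, in the order given by the pattern. So we learn the final type at every child. Starting from the root, we recover every final private branch. This gives the change of size at each move and proves the claim.

The final unmarked tree has law $\pi$. At move $j$, the new prefix is independent of the past given $(V,z,I)$, and it is determined by $s_j$ and $V$. The chain rule therefore gives
$$h\ge H(s_1,\dots,s_t\mid\text{initial marked tree})\ge t\,H(U\mid V,z,I).$$
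Let $\widehat U(V,z,I)$ be a most likely value of $U$ given $(V,z,I)$. Every probability vector satisfies $1-\max_ip_i\le H(p)$. Hence
$$\mathbb P(\widehat U\ne U)\le h/t.\tag{12}$$

**Removing the other marks.** Fix $V=v$. For each $z$, the guess $\widehat U$ takes at most $2t$ values as $I$ varies. Let $m(z)$ be the size of the shortest admissible prefix. Then
$$\mathbb P\big(\widehat U=U,\ q(U\mid v)\le t^{-3}\ \big|\ V=v\big)\le2t\cdot t^{-3}\sum_zm(z)^{1-t}.$$
Let $m_1<\dots<m_\ell=|v|$ be the prefix sizes that are at least $|v|/2$. Exactly $m_i^{t-1}$ tuples have $m(z)\le m_i$. Therefore
$$\sum_zm(z)^{1-t}=1+\sum_{i=2}^\ell\Big(1-\Big(\frac{m_{i-1}}{m_i}\Big)^{t-1}\Big)\le1+(t-1)\log\frac{m_\ell}{m_1}\le t.$$
Together with (12), this proves (11).

The bound (11) is trivial for $t=1$. It follows that $\mathbb P(q(U\mid V)^{-1/6}\ge x)\le2(h+2)/x^2$ for all $x>0$. Integrating the smaller of this bound and 1 gives
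$$\mathbb E\big[q(U\mid V)^{-1/6}\big]\le\sqrt{8(h+2)}.\tag{13}$$

**The general case.** Now let $U$ have any law, and put $D=\mathrm{KL}(\mathrm{law}(U)\,\|\,\nu_\pi)$. Draw $U_0\sim\nu_\pi$. Generate $V_0$ from $U_0$ using the conditional law of $V$ given $U$, and put $V_0=U_0$ if $U_0$ is outside the support of $U$. The relative entropy of $(U,V)$ from $(U_0,V_0)$ is $D$.

Let $q$ be the conditional law of $U_0$ given $V_0$, so that (13) holds for $(U_0,V_0)$. Gibbs' inequality [4] and the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ give
$$H(U\mid V)\le\mathbb E[-\log q(U\mid V)]\le6D+6\log\mathbb E\big[q(U_0\mid V_0)^{-1/6}\big]\le6D+3\log(h+2)+7.\qquad∎$$

## Appendix B: Proof of Theorem 3

Fix $T$. A copy $T'$ with $|T'\setminus T|=k$ is a spanning tree of $K=T\cup T'$, and there are at most $\binom Nk$ choices of $K$. Apply the counting in the proof of Proposition 1 to the pair $(T',K\setminus T')$. Given $K$, there are at most $5^{3k}$ choices of $Y$, at most $n$ rooted types, and at most $\Delta^{2k}$ choices of $(\tau_i)$. These determine $T'$.

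By Markov's inequality applied to the square root of the likelihood ratio, $T'$ is at least as likely as $T$ with probability at most $\rho_n^{2k}$. So the maximum likelihood estimator misses exactly $k$ edges with probability at most
$$n\Big(\frac{125e\,\Delta^2n^2\rho_n^2}{2k}\Big)^k.$$
This is at most $n2^{-k}$ when $k\ge340\Delta^2n^2\rho_n^2$. The values of $k$ that exceed both this bound and $3\log_2n$ contribute $O(1/n)$ to the expected number of missed edges. Dividing by $n-1$ proves the theorem. ∎
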